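\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On $(c,W)$-monotonicity of typical plans]{On $(c,W)$-monotonicity of typical plans in the Monge-Kantorovich problem with overlapping marginals}
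\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zaev proved that optimal plans of the Monge-Kantorovich problem with additional linear constraints are $(c,W)$-monotone. We show that this necessary condition can hold for a typical admissible plan, in the sense of Baire category. Our constraints prescribe a family of overlapping marginals on $[0,1]^n$, assumed to come from a continuous strictly positive density. For every continuous cost the monotone plans are either residual or nowhere dense, and an explicit criterion decides which. If the family consists of all $k$-dimensional marginals, $2\le k<n$, then a typical plan is monotone for all costs at once, and such plans take every value strictly between the minimum and the maximum of a continuous cost functional. For uniform marginals a typical plan is nevertheless optimal for no continuous cost, except those for which all plans are optimal.
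\end{abstract}

\maketitle

\section*{Introduction}

Let $\cA$ be a family of subsets of $\{1,\dots,n\}$, and let a probability measure $\mu_A$ on $[0,1]^A$ be given for each $A\in\cA$. We study the problem
$$
\inf\left\{\int_{[0,1]^n}c\,d\pi:\ (\operatorname{Pr}_A)_\#\pi=\mu_A\ \ \forall A\in\cA\right\}.
$$
It is an instance of the Monge-Kantorovich problem with a space $W$ of additional linear constraints, introduced by Zaev \cite{Zaev}. When $\cA$ consists of all sets of size $k$, it is the multistochastic $(n,k)$-problem of Gladkov, Kolesnikov and Zimin \cite{GKZ1}, \cite{GKZ2}.

Zaev, and independently Beiglb\"ock and Griessler \cite{BG}, proved that an optimal plan is \emph{$(c,W)$-monotone}: it is concentrated on a set on which no finitely supported measure can be made cheaper without changing the values of the constraints. The converse is left open in \cite{Zaev}. Without additional constraints it holds for two marginals and finite nonnegative Borel costs \cite{BGMS}, and for any number of marginals and bounded continuous costs \cite{Griessler}. Counterexamples are known for costs with infinite values \cite{AP}, \cite{Petrache}, for plans invariant under a group action \cite{BG}, and for the martingale Benamou-Brenier problem in dimension at least two \cite{BHP}.

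Individual counterexamples leave room for a weaker converse. Monotone plans might be close to optimal ones, or have nearly optimal cost, or at least be rare. We show that all of this fails, already for the $(3,2)$-problem with uniform marginals and the cost $x_1x_2x_3$. More generally, for every family $\cA$ we find all continuous costs for which the monotone plans are dense. Our standing assumption is that the $\mu_A$ are the marginals of some continuous strictly positive density.

The \textbf{first section} contains the definitions. The main one is combinatorial. Join two indices by an edge if they lie in a common member of $\cA$. A set of indices is \emph{inseparable} if no two of its elements can be disconnected in this graph by deleting a proper subset of a member of $\cA$. In the $(n,k)$-problem with $k\ge 2$ every set is inseparable. In \textbf{section 2} we collect some approximation lemmas.

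In \textbf{section 3} we prove the main theorem. A typical plan, in the sense of Baire category, is concentrated on a set on which every finite rearrangement that preserves the prescribed marginals also preserves the marginals on all inseparable sets. In the $(n,k)$-problem with $k\ge2$ there is thus no finite rearrangement at all. The proof is arithmetic. We write the approximate position of a point into the fine digits of its coordinates, by congruences which the prescribed marginals cannot detect. On a small finite set these congruences lift to the integers, and a quadratic inequality then forces every rearrangement to respect them.

In \textbf{section 4} we obtain a dichotomy for continuous costs. If $c$ is a sum of continuous functions each depending on an inseparable set of coordinates, then the monotone plans are residual, and their costs take every value strictly between the minimum and the maximum. Otherwise the monotone plans are nowhere dense. In \textbf{section 5} we show that for uniform marginals a typical plan is optimal for no continuous cost, apart from those which give all plans the same value. So in the uniform $(n,k)$-problem, $2\le k<n$, a typical plan is monotone for every cost and optimal for no nontrivial continuous one.

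The proofs are self-contained, but several ideas come from elsewhere. The fact that two-dimensional marginals determine the integral of $(f(x_1)+g(x_2)+h(x_3))^2$ is used to prove uniqueness of a plan in \cite[Remark 2.10]{GKZ2}. The inequality $d(d-1)\ge0$ for an integer-valued linear form $d$ is the one behind the hypermetric inequalities \cite{DL}. Chordless cycles enter much as they do in positive definite matrix completion \cite{GJSW}. Lemma \ref{key} combines additive secret sharing with the classical approximation of couplings by maps \cite{Brown}. A finite relative of the main theorem is the existence of Latin squares of large girth \cite{KSSS}, which we do not use.

\section{Formulation of the problem}

Let $X=[0,1]^n$, let $\lambda$ be the Lebesgue measure on $X$, and write $[n]=\{1,\dots,n\}$. For $B\subset[n]$ we denote by $x_B$ and $\alpha_B$ the projections of a point $x$ and of a measure $\alpha$ to $X_B=[0,1]^B$. Measures are finite and nonnegative unless we call them signed.

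Fix a family $\cA$ of nonempty subsets of $[n]$ which covers $[n]$. Its elements are called \emph{members}. We assume that no member contains another, since the smaller one would give a redundant constraint. Fix also a continuous probability density $p>0$ on $X$ and put
$$
\mu_A=(p\lambda)_A,\qquad A\in\cA.
$$
These assumptions are in force everywhere except in Remark \ref{ac}. The marginals are \emph{uniform} if $p=1$. Let
$$
W=\operatorname{span}\left\{f(x_A)-\int f\,d\mu_A:\ A\in\cA,\ f\in C(X_A)\right\}.
$$
The set $\Pi_W$ of admissible \emph{plans} consists of the probability measures $\pi$ on $X$ with $\pi_A=\mu_A$ for all members $A$. It is convex, and it is compact and metrizable in the weak topology.

\begin{problem}
Given $c\in C(X)$, minimize $\int c\,d\pi$ over $\pi\in\Pi_W$.
\end{problem}

For this $W$ the equivalence relation of \cite{Zaev} reads as follows: $\alpha\sim_W\beta$ if and only if $\alpha_A=\beta_A$ for all members $A$. Such measures have the same one-dimensional marginals. In particular, if $\beta$ has finite support, then so does $\alpha$.

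\begin{definition}[\cite{Zaev}]
Let $c:X\to\R$ be a Borel function. A set $\Gamma\subset X$ is \emph{$(c,W)$-monotone} if $\int c\,d\beta\le\int c\,d\alpha$ whenever $\beta$ is supported on a finite subset of $\Gamma$ and $\alpha\sim_W\beta$. A plan is $(c,W)$-monotone if it is concentrated on such a set.
\end{definition}

The set $\Gamma$ need not be closed, and we make no claim about monotonicity of topological supports. A property holds for a \emph{typical} point of a compact metrizable space if it holds on a residual set, that is, on a set containing a countable intersection of dense open sets.

\begin{definition}
Let $G$ be the graph on $[n]$ in which distinct $i,j$ are adjacent if some member contains both. A set $S\subset[n]$ is \emph{small} if it is a proper subset, possibly empty, of a member. A set $B\subset[n]$ is \emph{inseparable} if, for every small $S$, the set $B\setminus S$ lies in a single connected component of $G-S$.
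\end{definition}

Members are inseparable, and so are subsets of inseparable sets.

\begin{example}\label{schemes}
In the classical problem, where the members are the singletons, an inseparable set has at most one element. In the $(n,k)$-problem with $k\ge2$ the graph $G$ is complete, so $[n]$ is inseparable. If the members are the edges of a graph and $n\ge3$, then $[n]$ is inseparable exactly when the graph is $2$-connected.
\end{example}

Let $E_B$ denote integration with respect to the Lebesgue measure in the variables outside $B$. These operators are commuting orthogonal projections of $L^2(\lambda)$. They preserve $C(X)$ and do not increase the norm of $L^\infty(\lambda)$. We use the Hoeffding decomposition \cite{Hoeffding}
$$
f=\sum_{B\subset[n]}f^B,\qquad f^B=E_B\prod_{i\in B}(\Id-E_{[n]\setminus\{i\}})f,
$$
in which $f^B$ depends only on $x_B$, and the orthogonal projection
$$
P=\prod_{A\in\cA}(\Id-E_A).
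$$
The function $Pf$ is the sum of those $f^B$ for which $B$ is contained in no member. Since $E_AP=0$, the signed measure $(Pf)\lambda$ has zero projection to $X_A$ for every member $A$. Expanding the product gives
\begin{equation}\label{P}
\|Pf-f\|_\infty\le 2^{|\cA|}\max_{A\in\cA}\|E_Af\|_\infty.
\end{equation}

A cost $c\in C(X)$ is called \emph{trivial} if $\int c\,d\pi$ is constant on $\Pi_W$.

\begin{proposition}\label{trivial}
A continuous cost $c$ is trivial if and only if $Pc=0$.
\end{proposition}
\begin{proof}
If $Pc=0$, then $c$ is a sum of continuous functions of the $x_A$, $A\in\cA$, so it is trivial. Otherwise $(p+\tau Pc)\lambda$ is a plan for small $|\tau|$, and its cost $\int cp\,d\lambda+\tau\|Pc\|_2^2$ depends on $\tau$.
\end{proof}

\section{Approximation of transport plans}

In this section and the next, $K$ denotes either $\Pi_W$ or a level set
\begin{equation}\label{level}
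\left\{\pi\in\Pi_W:\int c\,d\pi=v\right\},\qquad
\min_{\Pi_W}\int c\,d\pi<v<\max_{\Pi_W}\int c\,d\pi,
\end{equation}
of a continuous cost $c$. In both cases $K$ is nonempty and compact.

For $N\in\N$ divide $[0,1]$ into $N$ disjoint intervals of equal length, and let $a(t)\in[N]$ be the number of the interval containing $t$. Products of these intervals, in $X$ or in $X_B$, are called \emph{$N$-cells}. The $N$-cells of $X$ are denoted by $Q_a$, $a\in[N]^n$. We put $a(x)=(a(x_1),\dots,a(x_n))$.

\begin{definition}
A probability measure $\sigma$ on $X$ is an \emph{$N$-model} of a plan $\pi$ if $\sigma(Q_a)=\pi(Q_a)$ for all $a$ and if, for every member $A$, the measure $\sigma_A$ has a density which is constant on each $N$-cell of $X_A$.
\end{definition}

For uniform marginals a model is itself a plan. In general it needs a small correction.

\begin{lemma}\label{correction}
Let $\pi\in K$ and let $\sigma_N$ be an $N$-model of $\pi$ for all large $N$. Then for all large $N$ there are $\pi_N\in K$ such that $\pi_N\to\pi$ and $\pi_N\ge(1-\eps_N)\sigma_N$, where $\eps_N\to0$. Moreover, the plans whose density is bounded above and bounded away from zero are dense in $\Pi_W$.
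\end{lemma}
\begin{proof}
There are $\pi^0\in K$ and $\kappa>0$ with $\pi^0\ge\kappa\lambda$. For $K=\Pi_W$ take $\pi^0=p\lambda$. For a level set take a suitable convex combination of $p\lambda$ with a minimizer or a maximizer.

Let $p_N$ be obtained by averaging $p$ over the $N$-cells. Then $p_N\to p$ uniformly, $\sigma_N\to\pi$ weakly, and $(\sigma_N)_A=(p_N\lambda)_A$ for every member $A$. If $K=\Pi_W$, put $h_N=p-p_N$. If $K$ is the set \eqref{level}, put $h_N=p-p_N+\tau_NPc$, where $\tau_N$ is determined by
$$
\int c\,d\sigma_N+\int c\,(p-p_N)\,d\lambda+\tau_N\|Pc\|_2^2=v.
$$
Here $Pc\ne0$ by Proposition \ref{trivial}, and $\tau_N\to0$. In both cases $\|h_N\|_\infty\to0$, and the signed measure $\sigma_N+h_N\lambda$ satisfies all the equations defining $K$. Put $\eps_N=\|h_N\|_\infty/\kappa+1/N$. When $\eps_N<1$,
$$
\pi_N:=(1-\eps_N)(\sigma_N+h_N\lambda)+\eps_N\pi^0\ \ge\ (1-\eps_N)\sigma_N+\frac{\kappa}{N}\lambda .
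$$
This proves the first statement. For the second, take $K=\Pi_W$ and the models whose density is constant on each $Q_a$.
\end{proof}

\begin{lemma}\label{baire}
For each $s\in\N$ let $\cU_s$ be a family of open subsets of $X$. Suppose that, whenever $N\ge s$, every plan has an $N$-model concentrated on a set from $\cU_s$. Then for a typical $\pi\in K$ there are sets $U_s\in\cU_s$ such that $\pi$ is concentrated on $\bigcup_{m}\bigcap_{s\ge m}U_s$.
\end{lemma}
\begin{proof}
Consider the set of $\pi\in K$ such that $\pi(U)>1-2^{-s}$ for some $U\in\cU_s$. It is open because $\pi\mapsto\pi(U)$ is lower semicontinuous, and it is dense by Lemma \ref{correction}. To a plan which lies in these sets for all $s$ we apply the Borel-Cantelli lemma.
\end{proof}

The last lemma allows us to modify a plan on a thin set.

\begin{lemma}\label{local}
Let $q\lambda\in\Pi_W$ and $\kappa>0$. Let $h_\delta$ be bounded Borel functions such that $q+h_\delta\ge\kappa$ and, as $\delta\to0$,
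$$
\|h_\delta\|_1\to0,\qquad \|E_Ah_\delta\|_\infty\to0\quad\text{for all }A\in\cA.
$$
Then for small $\delta$ there are plans $(q+h_\delta+e_\delta)\lambda$ with $\|e_\delta\|_\infty\to0$. They converge to $q\lambda$.
\end{lemma}
\begin{proof}
Take $e_\delta=Ph_\delta-h_\delta$ and use \eqref{P}.
\end{proof}

\section{Geometry of typical transport plans}

\begin{theorem}\label{main}
Let the marginals come from a continuous strictly positive density, and let $K$ be $\Pi_W$ or a level set \eqref{level}. A typical $\pi\in K$ is concentrated on a Borel set $\Gamma$ with the following property. If $\beta$ is supported on a finite subset of $\Gamma$ and $\alpha\sim_W\beta$, then
$$
\alpha_B=\beta_B\quad\text{for every inseparable set }B.
$$
In particular, if $[n]$ is inseparable, then $\alpha=\beta$.
\end{theorem}

The proof rests on two properties of typical plans. The first says that a set of coordinates which is not small determines the whole point.

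\begin{lemma}\label{key}
If $S\subset[n]$ is not small, then a typical $\pi\in K$ is concentrated on a Borel set on which $x\mapsto x_S$ is injective.
\end{lemma}
\begin{proof}
Let $\cU_s$ consist of the open sets in which $x_S=y_S$ implies $\max_i|x_i-y_i|\le1/s$. It suffices to check the hypothesis of Lemma \ref{baire}. Fix a plan $\pi$ and $N\ge s$. The set $S$ is nonempty, and we put
$$
w(x)=N\sum_{i\in S}x_i \bmod 1\ \in\ \R/\Z.
$$
For $b\in[N]^S$ let $m_b=\sum_{a:\,a_S=b}\pi(Q_a)$. If $m_b>0$, choose pairwise disjoint open arcs $I_a\subset\R/\Z$ of lengths $\pi(Q_a)/m_b$, indexed by the $a$ with $a_S=b$. They cover the circle up to finitely many points. If $m_b=0$, let these arcs be empty. Define
$$
U=\bigcup_a\{x\in\operatorname{int}Q_a:\ w(x)\in I_a\}.
$$
For $x\in U$ the projection $x_S$ determines $a(x)_S$ and $w(x)$, and hence the cell containing $x$. So $U\in\cU_s$.

Let $\sigma$ have density $N^nm_{a_S}$ on $U\cap Q_a$ and zero outside $U$. When one variable $x_i$, $i\in S$, runs through an interval of length $1/N$, the value $w(x)$ runs once through the circle. Therefore $\sigma(Q_a)=\pi(Q_a)$, and the density of $\sigma_A$ is constant on cells whenever $A\not\supset S$. A member containing $S$ must be equal to $S$. For almost every $x_S$ in the cell $b$ with $m_b>0$, exactly one of the arcs $I_a$, $a_S=b$, contains $w(x)$. So $\sigma_S$ has the constant density $N^{|S|}m_b$ on this cell. Thus $\sigma$ is an $N$-model of $\pi$.
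\end{proof}

The second property produces new equalities of marginals from old ones. Let $H$ be a graph on $[n]$. We say that two measures \emph{agree on $H$} if they have the same one-dimensional marginals and the same projections to $X_{\{i,j\}}$ for all edges $\{i,j\}$ of $H$.

\begin{definition}
Let $B\subset[n]$ be nonempty. A \emph{lock} for $(H,B)$ is a tuple $d=(d_1,\dots,d_r)$, $r\ge1$, of linear forms in $z_1,\dots,z_n$ with integer coefficients such that:
\begin{enumerate}
\item[(L1)] for every member $A$ the map $z\mapsto(d(z),z_A)$ from $\Z^n$ to $\Z^r\times\Z^A$ is surjective;
\item[(L2)] the form $d_1^2+\dots+d_r^2$ contains a monomial $z_iz_j$, $i\ne j$, only if $\{i,j\}$ is an edge of $H$;
\item[(L3)] for every $i\in B$ there is a form $\ell_i\in d_1+\Z d_2+\dots+\Z d_r$ which involves only $z_i$ and the $z_j$ with $j$ adjacent to $i$ in $H$.
\end{enumerate}
\end{definition}

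\begin{lemma}\label{lock}
Suppose that $(H,B)$ has a lock. Then a typical $\pi\in K$ is concentrated on a Borel set $\Gamma$ such that $\alpha_B=\beta_B$ whenever $\beta$ is supported on a finite subset of $\Gamma$ and $\alpha$ agrees with $\beta$ on $H$.
\end{lemma}
\begin{proof}
Let $\cU_s$ consist of the open sets $U$ for which there is an $N\ge s$ with the following property: if $\beta$ is supported on at most $s$ points of $U$ and $\alpha$ agrees with $\beta$ on $H$, then $\alpha_B$ and $\beta_B$ give equal mass to every $N$-cell. Two measures which do so for arbitrarily large $N$ are equal. Hence it suffices to check the hypothesis of Lemma \ref{baire}. Fix $s$, a number $N\ge s$ and a plan $\pi$.

\emph{Step 1: the modulus.} Given a set $F\subset X$ of at most $s$ points and a function $\chi:F\to\{0,1\}$, introduce an unknown $z_i(t)$ for each $i\in[n]$ and each $t\in F_i:=\{x_i:x\in F\}$. Write $z(x)=(z_1(x_1),\dots,z_n(x_n))$ and consider the system
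\begin{equation}\label{system}
d_1(z(x))=\chi(x),\quad d_2(z(x))=\dots=d_r(z(x))=0\qquad(x\in F).
\end{equation}
Up to renaming of the unknowns there are finitely many such systems.

If an integer system $Lz=f$ has no integer solution, then $f$ is nonzero in the finitely generated abelian group $C=\operatorname{coker}L$. It is then nonzero in $C/MC$ for some $M\ge1$, so the system has no solution modulo $M$ or modulo any multiple of $M$. We can therefore fix one $M$ such that every system \eqref{system} which is solvable modulo $M$ is solvable in integers.

\emph{Step 2: the model.} Let $Z$ be the finite group of all functions $[N]^B\to\Z/M\Z$, and let $\one_b\in Z$ be the indicator of $b\in[N]^B$. Divide each of our $N$ intervals into $|Z|$ equal subintervals and label them by the elements of $Z$. Let $\zeta(t)$ be the label of the subinterval containing $t$, and let $\zeta(x)=(\zeta(x_1),\dots,\zeta(x_n))\in Z^n$. Each pair $(a,\zeta)\in[N]^n\times Z^n$ now corresponds to a small cube in $X$. Let $U$ be the union of the interiors of the cubes for which
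\begin{equation}\label{code}
d_1(\zeta)=\one_{a_B},\qquad d_2(\zeta)=\dots=d_r(\zeta)=0 .
\end{equation}

By (L1) the homomorphism $\zeta\mapsto(d(\zeta),\zeta_A)$ maps $Z^n$ onto $Z^r\times Z^A$ for each member $A$. Thus \eqref{code} has solutions for every $a$, and if $\zeta$ is uniformly distributed among them, then $\zeta_A$ is uniformly distributed in $Z^A$. Choose $a$ with probability $\pi(Q_a)$, then a uniformly distributed solution $\zeta$ of \eqref{code}, and then a uniformly distributed point of the cube $(a,\zeta)$. The law of this point is an $N$-model of $\pi$ concentrated on $U$.

\emph{Step 3: $U$ belongs to $\cU_s$.} Let $F=\supp\beta\subset U$ have at most $s$ points, and let $\alpha$ agree with $\beta$ on $H$. Both measures are concentrated on $F_1\times\dots\times F_n$. Fix $b\in[N]^B$ and let $\chi$ be the indicator of $\{x:a(x)_B=b\}$. Evaluating \eqref{code} at $b$ shows that $z_i(t)=\zeta(t)(b)$ solves \eqref{system} modulo $M$. By Step 1 there is an integer solution, which we now denote by $z$. It defines $z(x)\in\Z^n$ for all $x\in F_1\times\dots\times F_n$. Below, all forms are evaluated at $z(x)$.

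The function
$$
\Phi=d_1(d_1-1)+d_2^2+\dots+d_r^2
$$
is nonnegative, because $d_1$ takes integer values, and it vanishes on $F$. By (L2) it is a sum of functions of one coordinate or of two adjacent coordinates. Hence $\int\Phi\,d\alpha=\int\Phi\,d\beta=0$. So on $\supp\alpha$, as on $F$, we have $d_1\in\{0,1\}$, $d_2=\dots=d_r=0$, and $\ell_i=d_1$ for $i\in B$.

By (L3), for $i\in B$ the function $\ell_i\cdot\one_{\{a(x_i)\ne b_i\}}$ is a sum of the same kind. It vanishes on $F$ and is nonnegative on $\supp\alpha$, so it vanishes on $\supp\alpha$. This holds for all $i\in B$, and therefore $d_1\le\chi$ on $\supp\alpha$. Since $d_1$ is a sum of functions of one coordinate,
$$
\int\chi\,d\alpha\ \ge\ \int d_1\,d\alpha=\int d_1\,d\beta=\int\chi\,d\beta .
$$
Thus $\alpha_B$ gives every $N$-cell at least as much mass as $\beta_B$. The total masses are equal, so equality holds for every cell.
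\end{proof}

We need two families of locks.

\begin{lemma}\label{twolocks}
Let $H$ be a graph on $[n]$ containing $G$.
\begin{enumerate}
\item If $B$ is a clique of $H$ contained in no member, then $(H,B)$ has a lock.
\item Every chordless cycle of $H$ of length at least four has two nonadjacent vertices $i,j$ such that $(H,\{i,j\})$ has a lock.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $r=1$ and $d_1=\ell_i=\sum_{j\in B}z_j$. Every member omits an element of $B$, which gives (L1). Conditions (L2) and (L3) hold because $B$ is a clique.

(2) Renumber the indices so that the cycle is $1,2,\dots,m$. Take $B=\{2,m\}$ and
$$
d_l=z_{l+1}-z_l-z_m,\qquad l=1,\dots,m-2.
$$
Condition (L2) follows from the identity
$$
\sum_{l=1}^{m-2}d_l^2=\sum_{l=1}^{m-2}(z_{l+1}-z_l)^2-2z_m(z_{m-1}-z_1)+(m-2)z_m^2 .
$$
For (L3) take
\begin{align*}
\ell_2&=d_1-d_2=2z_2-z_1-z_3,\\
\ell_m&=d_1+\dots+d_{m-2}=z_{m-1}-z_1-(m-2)z_m .
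\end{align*}
A member is a clique of $H$, so its intersection with the cycle lies in one edge. The variables outside the cycle do not occur in $d$. For (L1) it is therefore enough to find $z$ with arbitrary integer values of $d$ and of the two variables on a given edge. If the edge contains $m$, then $z_m$ and one of $z_1,z_{m-1}$ are given, and the relations $z_{l+1}=z_l+z_m+d_l$ determine the other variables of the cycle. If the edge is $\{l,l+1\}$ with $l\le m-2$, put $z_m=z_{l+1}-z_l-d_l$ and continue in the same way.
\end{proof}

A graph is \emph{chordal} if it has no chordless cycle of length at least four. The following standard fact goes back to Dirac \cite{Dirac}. Its proof is recalled in the Appendix.

\begin{lemma}\label{chordal}
Let $i,j$ be distinct nonadjacent vertices of a finite chordal graph $H$. There is a clique $S$, possibly empty, such that $i$ and $j$ lie in different components of $H-S$, and each of these two components has a vertex adjacent to all vertices of $S$.
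\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
There are finitely many sets $S$ and finitely many pairs $(H,B)$. So a typical $\pi\in K$ is concentrated on a single Borel set $\Gamma$ which satisfies the conclusion of Lemma \ref{key} for every $S$ that is not small, and that of Lemma \ref{lock} for every pair that has a lock.

Let $\beta$ be supported on a finite subset of $\Gamma$, and let $\alpha\sim_W\beta$. Let $H$ be the graph whose edges are \emph{all} pairs $\{i,j\}$ with $\alpha_{\{i,j\}}=\beta_{\{i,j\}}$. It contains $G$, and the two measures agree on it. By Lemma \ref{twolocks}(2), $H$ is chordal. Moreover,
\begin{equation}\label{cliques}
\alpha_B=\beta_B\quad\text{for every clique $B$ of $H$.}
\end{equation}
This is clear if $B$ is contained in a member, and it follows from Lemma \ref{twolocks}(1) otherwise. It remains to show that every inseparable set is a clique of $H$.

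Suppose that two elements $i,j$ of an inseparable set are not adjacent in $H$. Take $S$ from Lemma \ref{chordal}, together with vertices $i',j'$ which lie in different components of $H-S$ and are adjacent to all of $S$. The set $S$ separates $i$ from $j$ in $G$ as well, so it is not small. Hence $x_S$ determines $x$ on $\supp\beta$, and there are functions $f,g$ such that
$$
x_{i'}=f(x_S),\qquad x_{j'}=g(x_S)
$$
$\beta$-almost everywhere. By \eqref{cliques}, applied to $S\cup\{i'\}$ and $S\cup\{j'\}$, the same equalities hold $\alpha$-almost everywhere, and $\alpha_S=\beta_S$. Therefore $\alpha_{\{i',j'\}}=\beta_{\{i',j'\}}$. So $i'$ and $j'$ are adjacent in $H$, a contradiction.
\end{proof}

\begin{remark}\label{ac}
The assumption on the marginals cannot be weakened to absolute continuity. In the $(3,2)$-problem write $x_i=(b_i+y_i)/2$ with $b_i\in\{0,1\}$ and $y_i\in[0,1)$. Take the marginals of the measure under which $b$ and $y$ are independent, $b$ is uniform, and $y$ is uniform on the triangle $y_1+y_2+y_3=1$. They have bounded densities. As in \cite[Remark 2.10]{GKZ2}, the integral of $(y_1+y_2+y_3-1)^2$ vanishes for every plan, so any two of the $y_i$ determine the third. Given $y$, the vector $b$ therefore has uniform two-dimensional marginals. Its conditional law is $\frac18(1+\theta(-1)^{b_1+b_2+b_3})$ for some $|\theta|\le1$, and it charges all four points of at least one parity class. So every set of full measure contains a parity class over some $y$. The counting measures of the two classes are equivalent, and no plan has the property of Theorem \ref{main}.
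\end{remark}

\section{Monotone plans for a given cost}

\begin{theorem}\label{dichotomy}
Let the marginals come from a continuous strictly positive density, and let $c\in C(X)$.
\begin{enumerate}
\item Suppose that $c$ is a sum of continuous functions $f_B(x_B)$ with inseparable $B$. Then the $(c,W)$-monotone plans are residual in $\Pi_W$. Every number strictly between $\min_{\Pi_W}\int c\,d\pi$ and $\max_{\Pi_W}\int c\,d\pi$ is the cost of such a plan.
\item Otherwise the $(c,W)$-monotone plans are nowhere dense in $\Pi_W$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $\alpha$ and $\beta$ as in Theorem \ref{main} we have $\int c\,d\alpha=\int c\,d\beta$. Apply that theorem to $\Pi_W$ and to the level sets \eqref{level}.

(2) Some component $c^B$ is nonzero although $B$ is not inseparable. So there is a partition $[n]=S\sqcup L\sqcup R$ such that $S$ is small, $G$ has no edge between $L$ and $R$, and $B$ meets both $L$ and $R$. For points $x,y$ with $x_S=y_S$ put
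$$
\Delta(x,y)=c(x)+c(y)-c(x_S,x_L,y_R)-c(x_S,y_L,x_R).
$$
Every member lies in $S\cup L$ or in $S\cup R$. Exchanging the $R$-coordinates of $x$ and $y$ therefore gives a measure equivalent to $\delta_x+\delta_y$. Consequently $\Delta(x,y)\le0$ whenever $x$ and $y$ belong to a $(c,W)$-monotone set and $x_S=y_S$.

If $\Delta$ vanished identically, $c$ would be the sum of a function of $x_{S\cup L}$ and a function of $x_{S\cup R}$, and $c^B$ would be zero. Exchanging $x_R$ and $y_R$ changes the sign of $\Delta$. Hence there are $\xi,\xi'$ with $\xi_S=\xi'_S$ and $\Delta(\xi,\xi')>0$. By continuity we may assume that they are interior points of $X$ which differ in every coordinate outside $S$. Choose open cubes $Q,Q'\subset X$ centered at $\xi,\xi'$ such that $\Delta(x,y)>0$ for all $x\in Q$, $y\in Q'$ with $x_S=y_S$. For a $(c,W)$-monotone set $\Gamma$ we obtain
\begin{equation}\label{disjoint}
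\operatorname{Pr}_S(\Gamma\cap Q)\cap\operatorname{Pr}_S(\Gamma\cap Q')=\varnothing .
\end{equation}
If $S$ is empty, $X_S$ is understood as a single point of mass one.

Let $A$ be a member which properly contains $S$, and let $\rho=E_Ap$ be the density of $\mu_A$. Let $D,D'\subset X_A$ be the open cubes of side $\delta$ centered at $\xi_A,\xi'_A$. They have the same projection $D_S$ to $X_S$, and they are disjoint for small $\delta$. Consider the open set $O_\delta$ of plans $\pi$ such that
$$
\pi\{x\in Q:x_A\in D\}>\tfrac45\mu_A(D),\qquad
\pi\{x\in Q':x_A\in D'\}>\tfrac45\mu_A(D').
$$

For small $\delta$ this set contains no $(c,W)$-monotone plan. Indeed, let $\pi\in O_\delta$ be concentrated on $\Gamma$. We may assume that $\Gamma$ is $\sigma$-compact, so that $T=\operatorname{Pr}_S(\Gamma\cap Q)$ is a Borel set. Then $\mu_A\{x_A\in D:x_S\in T\}>\frac45\mu_A(D)$. Since $\rho$ is continuous and positive, for small $\delta$ we have $\inf_D\rho\ge\frac34\sup_D\rho$. So $T$ covers more than half of $D_S$ in Lebesgue measure. The same holds for $\operatorname{Pr}_S(\Gamma\cap Q')$, and \eqref{disjoint} fails.

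It remains to show that the union of the sets $O_\delta$ over small $\delta$ is dense. By Lemma \ref{correction} it is enough to approximate a plan $q\lambda$ with $q$ bounded above and away from zero. Let $\nu,\nu'$ be the uniform probability densities on the projections of $Q,Q'$ to $X_{[n]\setminus A}$. Regard them as functions on $X$ and put
$$
h_\delta=\tfrac{9}{10}\one_D(x_A)\,(\rho\nu-q)+\tfrac{9}{10}\one_{D'}(x_A)\,(\rho\nu'-q).
$$
These functions are uniformly bounded, $\|h_\delta\|_1\to0$, and $q+h_\delta\ge q/10$. We have $E_Ah_\delta=0$ because $E_Aq=\rho$. Any other member $A'$ omits an element of $A$, so $\|E_{A'}h_\delta\|_\infty=O(\delta)$. Lemma \ref{local} gives plans $\pi_\delta\to q\lambda$ with
$$
\pi_\delta\{x\in Q:x_A\in D\}\ge\tfrac9{10}\mu_A(D)-o(\delta^{|A|}),
$$
and likewise for $Q',D'$. Since $\mu_A(D)$ and $\mu_A(D')$ are at least $\delta^{|A|}\min\rho$, we get $\pi_\delta\in O_\delta$ for small $\delta$.
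\end{proof}

\begin{corollary}\label{allcosts}
Let the marginals come from a continuous strictly positive density. If $[n]$ is inseparable, then the plans which are $(c,W)$-monotone for all Borel costs $c:X\to\R$ simultaneously are residual in $\Pi_W$ and in every level set \eqref{level}. If $[n]$ is not inseparable, they are nowhere dense in $\Pi_W$.
\end{corollary}
\begin{proof}
The first statement follows from Theorem \ref{main}. For the second, let a small set separate $i$ from $j$, and take $c=x_ix_j$. No inseparable set contains both $i$ and $j$, while $c^{\{i,j\}}\ne0$. So Theorem \ref{dichotomy}(2) applies.
\end{proof}

\section{Monge-Kantorovich problem with uniform marginals}

For a fixed nontrivial cost the optimal plans form a proper closed face of $\Pi_W$, which is nowhere dense. For uniform marginals a single meager set contains the optimal plans of all nontrivial continuous costs.

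\begin{theorem}\label{none}
If the marginals are uniform, then a typical plan is optimal for no nontrivial continuous cost.
\end{theorem}
\begin{proof}
Consider the following countable collection of data:
\begin{itemize}
\item a set $B$ contained in no member, so that $|B|\ge2$, and an index $i\in B$;
\item a function $g=\prod_{j\in B\setminus\{i\}}\phi_j(x_j)$, where the $\phi_j$ are polynomials with rational coefficients, $\int_0^1\phi_j=0$, and $|\phi_j|\le\frac12$ on $[0,1]$;
\item distinct rational numbers $t,t'\in(0,1)$.
\end{itemize}
Fix such data and write $x=(x_i,y)$. Let $J=[t,t+\delta)$ and $J'=[t',t'+\delta)$, where $\delta>0$ is always so small that these are disjoint subsets of $[0,1]$. For a plan $\pi$ denote by $\pi^J$ the conditional law of $y$ given $x_i\in J$. It depends continuously on $\pi$, because the law of $x_i$ is always the Lebesgue measure.

Fix a metric for weak convergence. Let $V_s$ be the set of plans such that, for some $\delta<1/s$, the measures $\pi^J$ and $\pi^{J'}$ are at distance less than $1/s$ from $(1+g)\,dy$ and $(1-g)\,dy$ respectively. This set is open. To see that it is dense, take a plan $q\lambda$ with $q$ bounded above and away from zero, and put
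$$
h_\delta=\one_J(x_i)(1+g-q)+\one_{J'}(x_i)(1-g-q).
$$
A member $A$ containing $i$ omits an element of $B\setminus\{i\}$. Then $E_Ag=0$ and $E_Aq=1$, so $E_Ah_\delta=0$. For a member not containing $i$ we have $\|E_Ah_\delta\|_\infty=O(\delta)$. Lemma \ref{local} gives plans which converge to $q\lambda$ and belong to $V_s$ for small $\delta$.

Thus a typical plan $\pi$ belongs to $V_s$ for all $s$ and all data. Let $c$ be a nontrivial continuous cost. By Proposition \ref{trivial}, $c^B\ne0$ for some $B$ contained in no member. Since polynomials are dense in $L^2$, there are $\phi_j$, $j\in B$, of the above kind with $\int c\prod_{j\in B}\phi_j(x_j)\,d\lambda\ne0$. Choose $i\in B$ and form the corresponding $g$. The continuous function
$$
f(t)=\int c(t,y)g(y)\,dy
$$
is not constant, so $f(t)>f(t')$ for some rational $t,t'\in(0,1)$.

For these data and each $s$, take a $\delta$ which shows that $\pi\in V_s$. Exchange $J$ and $J'$ by translations in the coordinate $x_i$. This map of $[0,1]$ preserves the Lebesgue measure, so it takes $\pi$ to a plan $\pi_s$. By the uniform continuity of $c$, as $s\to\infty$,
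\begin{align*}
\frac1\delta\int c\,d(\pi_s-\pi)&=\int\bigl(c(t',y)-c(t,y)\bigr)\,d(\pi^J-\pi^{J'})+o(1)\\
&\longrightarrow\ 2\bigl(f(t')-f(t)\bigr)<0 .
\end{align*}
Hence $\pi$ is not optimal for $c$.
\end{proof}

Together with Corollary \ref{allcosts} and Example \ref{schemes} this gives the following statement.

\begin{corollary}
Let the marginals be uniform and let $[n]$ be inseparable. This includes the $(n,k)$-problem with $2\le k<n$, and the problem whose members are the edges of a $2$-connected graph. Then a typical plan is $(c,W)$-monotone for every Borel cost $c:X\to\R$ and is optimal for no nontrivial continuous cost.
\end{corollary}

\begin{example}
Consider the uniform $(3,2)$-problem with $c=x_1x_2x_3$. It is proved in \cite{GKZ1} (see also \cite[Theorem 2.9]{GKZ2}) that the minimum is attained by the plan concentrated on $\{x_3=x_1\oplus x_2\}$, where $\oplus$ is bitwise addition. The cost of this plan is $\frac18-\sum_{l\ge2}8^{-l}=\frac3{28}$. The reflection $x_1\mapsto1-x_1$ shows that the maximum is $\frac14-\frac3{28}=\frac17$. By Corollary \ref{allcosts}, every number in $(\frac3{28},\frac17)$ is the value of $\int x_1x_2x_3\,d\pi$ for some plan $\pi$ which is monotone for all costs.
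\end{example}

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{chordal}.}
Let $S$ be minimal under inclusion among the sets of vertices which avoid $i,j$ and separate them. Let $C,C'$ be the components of $H-S$ containing $i$ and $j$. By minimality, every vertex of $S$ has a neighbor in $C$ and a neighbor in $C'$. If two vertices of $S$ were not adjacent, shortest paths joining them through $C$ and through $C'$ would form a chordless cycle of length at least four. So $S$ is a clique.

Choose $u\in C$ with the largest number of neighbors in $S$, and suppose that it is not adjacent to some $w\in S$. Let $u=u_0,u_1,\dots,u_m,w$ be a shortest path with all $u_l\in C$. It has no chords. Any neighbor $w'\in S$ of $u$ is adjacent to both ends of this path. It is then adjacent to all vertices of the path, since otherwise $w'$ and the segment between two of its consecutive neighbors would form a chordless cycle of length at least four. So $u_m$ is adjacent to $w$ and to all neighbors of $u$ in $S$, contrary to the choice of $u$. The same argument applies to $C'$. \qed

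\end{document}
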